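# A short proof of local superlinear convergence for sparse quasi-Newton updates with positive definite matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract** The matrix completion quasi-Newton (MCQN) update of Yamashita combines a classical quasi-Newton formula with a maximum-determinant positive definite matrix completion. His main theorem states that the MCQN update with the DFP method converges Q-superlinearly when the initial point and matrix are sufficiently accurate. A short proof is given, assuming that the Hessian is positive definite and satisfies a Lipschitz condition at the solution. The proof applies the strong convexity inequality for the log-determinant potential once, at the DFP matrix. It requires no trace or determinant recursion, no preliminary linear convergence theorem and no Dennis–Moré criterion. The Lipschitz condition is used in the original proof, although it is not listed among the assumptions there. An example shows that the theorem is false if the Hessian is merely continuous.

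**Keywords** Quasi-Newton method · Sparsity · Positive definite matrix completion · Superlinear convergence

**Mathematics Subject Classification** 90C53 · 90C06

## 1 Introduction

The present paper concerns the problem

$$
\begin{array}{ll}\min & f(x)\\ \text{subject to} & x\in R^n,\end{array} \tag{1}
$$

where $f$ has a continuous, and typically sparse, Hessian. A quasi-Newton method with unit steps keeps an approximation $H_k$ of the inverse Hessian and moves from $x_k$ to $x_{k+1}=x_k-H_k\nabla f(x_k)$. With $s_k=x_{k+1}-x_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$, the DFP formula produces the matrix

$$
Q_k=H_k-\frac{H_ky_k(H_ky_k)^T}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}, \tag{2}
$$

which satisfies the secant condition $Q_ky_k=s_k$ but is dense. The MCQN update of Yamashita [14] retains only the entries of $Q_k$ on a set containing the sparsity pattern of the Hessian, and fills in the others so as to maximize the determinant. The main result of that paper [14, Theorem 4] is that this method converges locally and superlinearly. Here and below, superlinear means Q-superlinear.

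The proof in [14] adapts the technique of Byrd and Nocedal [3]. After a change of variables, the trace and the determinant of $Q_k$ are computed exactly. The change in a trace-minus-log-determinant potential is then expressed through an angle and three quotients. Linear convergence is established by an induction on the iterates and the matrices. A second summation shows that $H_k$ becomes accurate along $y_k$, and this is converted into the criterion of Dennis and Moré [5]. Five lemmas and an intermediate theorem are used. Dai and Yamashita [4] extended the result to the convex Broyden family. (That paper is cited for its result only; its proof was not available for comparison.)

For dense updates, there are two principal approaches. Broyden, Dennis and Moré [2], and later Jin and Mokhtari [9], estimate the matrix error in a weighted Frobenius norm. Such estimates do not directly control the completion step. Rodomanov and Nesterov [12,13] obtain explicit rates from potentials based on the trace and the log-determinant, and An [1] uses the potential of [3] for a BFGS variant under a square-Dini condition on the Hessian. Like [3,14], these works evaluate the change in the potential from exact formulae for the update.

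In the present paper, that change is not evaluated. It is bounded by the strong convexity inequality at $Q_k$. The quadratic term of this inequality dominates a multiple of $\|x_{k+1}-x_*\|^2/\|x_k-x_*\|^2$, where $x_*$ is the solution. The linear term is negligible because of the secant condition. Thus, the potential plus the error $\|x_k-x_*\|$ decreases at each iteration by a multiple of the squared error ratio. This one inequality keeps the iterates near the solution and shows that the ratios tend to zero.

Several ingredients are borrowed. The potential is due to [3], and its variational and Bregman interpretations are developed by Fletcher [6] and by Kanamori and Ohara [10]. The role of the matrices $sp^T+ps^T$ as normals to the secant constraint is also known (see [10, Sect. 3]). The observation that completion does not increase the potential is Yamashita's [14, Lemma 2], and is reproved below. The identity $H_ky_k-s_k=H_k\nabla f(x_{k+1})$ is a form of the one underlying [5]. The contribution is the one-step argument that replaces the rest of the analysis.

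One hypothesis requires comment. In [14], Lipschitz continuity of $\nabla^2f$ near $x_*$ is stated as a consequence of twice continuous differentiability, and is then used in the proof. Since it is not such a consequence, it is assumed explicitly here, although only at $x_*$. Without any such condition the theorem is false, as Theorem 2 shows.

Section 2 describes the update, and Sect. 3 contains the entire proof of the convergence theorem. The counterexample, on which the proof does not depend, is given in Sect. 4. Section 5 concludes the paper.

As for notation, $V=\{1,\dots,n\}$, and positive definite matrices are understood to be symmetric. For symmetric matrices, $\langle A,B\rangle=\operatorname{trace}(AB)$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the Frobenius norm of a matrix.

## 2 Positive definite matrix completion and the MCQN update

Let $F\subseteq V\times V$ be a symmetric set that contains the diagonal and every $(i,j)$ for which $(\nabla^2f)_{ij}$ is not identically zero. For a positive definite matrix $Q$, let $\hat Q$ be the solution of

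$$
\begin{array}{ll}\max & \det(X)\\ \text{subject to} & X_{ij}=Q_{ij},\ (i,j)\in F\\ & X \text{ is symmetric positive semidefinite.}\end{array} \tag{3}
$$

The feasible set is convex and contains $Q$. It is compact because the diagonal is fixed. Hence, a maximizer exists and is positive definite, and it is unique by the strict concavity of $\ln\det$.

**MCQN update with the DFP method** [14]

- **Step 0** Take a point $x_0$ and a positive definite matrix $H_0$, and let $k=0$.
- **Step 1** Stop if $\nabla f(x_k)=0$. Otherwise, let $x_{k+1}=x_k-H_k\nabla f(x_k)$.
- **Step 2** Let $H_{k+1}=\hat Q_k$, where $Q_k$ is given by (2). Increase $k$ by one and return to Step 1.

An iteration is said to be *well defined* if both denominators in (2) are positive and $Q_k$ is positive definite.

*Remark 1* In [14], the graph of $F$ is chordal and $H_0^{-1}$ vanishes outside $F$. Chordality allows the solution of (3) to be written as a product of sparse matrices [7,8], which makes the method efficient. Neither restriction is needed below.

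## 3 Local and superlinear convergence

The following assumption is made in this section.

**Assumption 1** The point $x_*$ is a solution of (1), and $f$ is twice continuously differentiable on a ball $\mathcal C$ centered at $x_*$. Moreover:

(i) $G_*=\nabla^2f(x_*)$ is positive definite.

(ii) There is a constant $L$ such that $\|\nabla^2f(x)-G_*\|\le L\|x-x_*\|$ for all $x\in\mathcal C$.

Condition (i) follows from [14, Assumption 1], and (ii) follows from the Lipschitz continuity invoked immediately after that assumption. Note that $\nabla f(x_*)=0$. Integrating (ii) along a segment gives, for $u,v\in\mathcal C$,

$$
\|\nabla f(u)-\nabla f(v)-G_*(u-v)\|\le L\max\{\|u-x_*\|,\|v-x_*\|\}\,\|u-v\|. \tag{4}
$$

Let $H_*=G_*^{-1}$. For positive definite $H$, define

$$
\Psi(H)=\langle G_*,H\rangle-\ln\det(G_*H)-n,\qquad W(x,H)=\Psi(H)+\|x-x_*\|.
$$

First, three elementary properties of $\Psi$ are recorded.

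**Lemma 1** *Suppose that Assumption 1 holds, and let $H$ and $Q$ be positive definite.*

(a) *$\Psi(H)\ge0$, and $\Psi(H)\to0$ if and only if $H\to H_*$.*

(b) *There is a constant $\mu>0$ such that, whenever $H$ and $Q$ are within distance $1$ of $H_*$,*

$$
\Psi(H)-\Psi(Q)\ge\langle G_*-Q^{-1},H-Q\rangle+\mu\|H-Q\|^2 .
$$

(c) *$\Psi(\hat Q)\le\Psi(Q)$.*

*Proof* (a) We have $\Psi(H)=\sum_i(\lambda_i-1-\ln\lambda_i)$, where $\lambda_i$ are the eigenvalues of $G_*^{1/2}HG_*^{1/2}$. The function $t-1-\ln t$ vanishes at $1$, decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$. Thus, $\Psi(H)\ge 0$, and $\Psi(H)\to0$ exactly when all $\lambda_i\to1$.

(b) The gradient of $\Psi$ at $Q$ is $G_*-Q^{-1}$. The second derivative at $A$ in a symmetric direction $X$ is $\operatorname{trace}(A^{-1}XA^{-1}X)\ge\|X\|^2/\|A\|^2$. Taylor's theorem gives the inequality with $\mu=\frac12(\|H_*\|+1)^{-2}$.

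(c) Since $G_*$ vanishes outside $F$ and $\hat Q$ agrees with $Q$ on $F$, we have $\langle G_*,\hat Q\rangle=\langle G_*,Q\rangle$. Since $Q$ is feasible in (3), we have $\det\hat Q\ge\det Q$. □

Next, the key inequality is shown. It concerns a single iteration, so the index $k$ is dropped and the new pair is written as $(x_+,H_+)$.

**Lemma 2** *Suppose that Assumption 1 holds. Then, there exist $c,\delta>0$ with the following property. If $x\ne x_*$, $H$ is positive definite and $W(x,H)\le\delta$, then the iteration from $(x,H)$ is well defined and*

$$
W(x_+,H_+)+c\,\frac{\|x_+-x_*\|^2}{\|x-x_*\|^2}\le W(x,H). \tag{5}
$$

*Proof* Let $\varepsilon=\|x-x_*\|$ and $\rho=\|x_+-x_*\|/\varepsilon$. The symbols $O$ and $o$ denote bounds that hold uniformly as $W(x,H)\to0$. By Lemma 1(a), this limit means $(x,H)\to(x_*,H_*)$. We write $\alpha\asymp\beta$ if, in the same limit, $\alpha$ lies between two fixed positive multiples of $\beta$.

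First, the sizes of the vectors are determined. By (4),

$$
x_+-x_*=(I-HG_*)(x-x_*)+O(\varepsilon^2)=o(\varepsilon).
$$

Thus, $\rho=o(1)$, $x_+\in\mathcal C$ and $\|s\|\asymp\varepsilon$. Using (4) again, together with the positive definiteness of $G_*$ and $H_*$, we have

$$
y=G_*s+O(\varepsilon^2),\qquad \|y\|\asymp\varepsilon,\qquad a:=y^THy\asymp\varepsilon^2,\qquad b:=s^Ty\asymp\varepsilon^2. \tag{6}
$$

Let $r=Hy-s$. Since $s=-H\nabla f(x)$, we have $r=H\nabla f(x_+)$. Hence, (4) gives $\|r\|\asymp\|x_+-x_*\|=\rho\varepsilon$.

Next, substituting $Hy=s+r$ and $a-b=y^Tr$ into (2) yields

$$
H-Q=\frac{(s+r)(s+r)^T}{a}-\frac{ss^T}{b}=sp^T+ps^T+Z, \tag{7}
$$

where

$$
p=\frac ra-\frac{y^Tr}{2ab}\,s=O(\rho/\varepsilon),\qquad Z=\frac{rr^T}{a}=O(\rho^2).
$$

In particular, $H-Q=O(\rho)$, and so $Q\to H_*$. Therefore, $Q$ is positive definite and the iteration is well defined. On the other hand, the secant condition $Qy=s$ gives $(H-Q)y=r$. Thus, for some constant $\kappa>0$,

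$$
\|H-Q\|\ge\|r\|/\|y\|\ge\kappa\rho. \tag{8}
$$

Finally, let $N=G_*-Q^{-1}$. Then, $N=o(1)$, and the secant condition and (6) give $Ns=G_*s-y=O(\varepsilon^2)$. It follows from (7) that

$$
\langle N,H-Q\rangle=2p^TNs+\langle N,Z\rangle=O(\rho\varepsilon)+o(\rho^2). \tag{9}
$$

By Lemma 1(c), and then by Lemma 1(b), (8) and (9),

$$
\begin{aligned}
W(x,H)-W(x_+,H_+)&\ge\Psi(H)-\Psi(Q)+(1-\rho)\varepsilon\\
&\ge\big(\mu\kappa^2-o(1)\big)\rho^2+\big(1-O(\rho)\big)\varepsilon .
\end{aligned}
$$

Since $\rho=o(1)$, this proves (5) with $c=\mu\kappa^2/2$ when $\delta$ is sufficiently small. □

The main theorem of [14] now follows by summation.

**Theorem 1** *Suppose that Assumption 1 holds. Then, there exist $\tau_x,\tau_H>0$ with the following property. If $\|x_0-x_*\|\le\tau_x$ and $H_0$ is positive definite with $\|H_0-H_*\|\le\tau_H$, then every iteration of the MCQN update with the DFP method is well defined, and $\{x_k\}$ either terminates at $x_*$ or converges to $x_*$ superlinearly.*

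*Proof* By Lemma 1(a), $\tau_x$ and $\tau_H$ can be chosen so that $W_0:=W(x_0,H_0)\le\delta$. By (5), $W$ does not increase, so Lemma 2 applies at every iteration with $x_k\ne x_*$. Summing (5) over these iterations and using $W\ge0$, we have

$$
\sum_k\frac{\|x_{k+1}-x_*\|^2}{\|x_k-x_*\|^2}\le\frac{W_0}{c}. \tag{10}
$$

If the sequence is infinite, then the terms of this series tend to zero. Hence, $x_k\to x_*$ superlinearly. □

The same proof yields the following supplements.

*Remark 2* Let $\alpha\in(0,1)$. If $W_0\le\min\{\delta,c\alpha^2\}$, then (10) gives $\|x_{k+1}-x_*\|\le\alpha\|x_k-x_*\|$ for all $k$, which is the linear convergence result [14, Theorem 3]. Moreover, under the conditions of Theorem 1, the arithmetic–geometric mean inequality and (10) give

$$
\|x_k-x_*\|\le\Big(\frac{W_0}{ck}\Big)^{k/2}\|x_0-x_*\|,\qquad k\ge1 .
$$

Rates of this form were obtained for dense updates in [9,13], with explicit constants.

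*Remark 3* The Broyden family is obtained by adding $\phi\,a\,ww^T$ to the DFP matrix, where

$$
w=\frac sb-\frac{Hy}{a}=\frac{y^Tr}{ab}\,s-\frac ra=O(\rho/\varepsilon).
$$

The choice $\phi=1$ gives the BFGS formula. Since $w^Ty=0$, the secant condition is preserved. For bounded $\phi$, the added term is $O(\rho^2)$ and can be absorbed into $Z$ in (7). Hence, Theorem 1 holds for all parameters with $|\phi_k|\le\bar\phi$, where $\tau_x$ and $\tau_H$ depend on the fixed bound $\bar\phi$. This includes the convex family $0\le\phi_k\le1$ treated in [4].

*Remark 4* Assumption 1(ii) may be weakened to $\|\nabla^2f(x)-G_*\|\le L\|x-x_*\|^\gamma$ with $0<\gamma\le1$. It suffices to take $W=\Psi(H)+\|x-x_*\|^\gamma$. The remainders $O(\varepsilon^2)$ become $O(\varepsilon^{1+\gamma})$, and the term $O(\rho\varepsilon)$ in (9) becomes $O(\rho\varepsilon^\gamma)$. This is absorbed by the decrease $(1-\rho^\gamma)\varepsilon^\gamma$ of the second term of $W$.

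## 4 Behavior of the MCQN update when the Hessian is only continuous

In this section, it is shown that Assumption 1(ii) cannot simply be deleted. Let $n=2$ and $F=V\times V$. The graph of $F$ is then chordal, and the MCQN update is the ordinary DFP method. The function below satisfies [14, Assumption 1] as literally stated.

**Theorem 2** *There is a twice continuously differentiable function $f$ on $R^2$ with $\nabla f(0)=0$, $\nabla^2f(0)=I$ and $\|\nabla^2f(x)-I\|\le1/2$ for all $x$, which has the following property. For every $\tau>0$, there exist $x_0$ and a positive definite $H_0$ with $\|x_0\|\le\tau$ and $\|H_0-I\|\le\tau$ for which the DFP method with unit steps generates an infinite sequence satisfying*

$$
\limsup_{k\to\infty}\|x_{k+1}\|/\|x_k\|=1/4 .
$$

*Proof* The gradients are chosen first, and $f$ is fitted to them afterwards. A matrix $H_0$ and nonzero vectors $g_k$ determine $s_k=-H_kg_k$, $y_k=g_{k+1}-g_k$ and $H_{k+1}=Q_k$ through (2). They will be chosen so that $\{H_k\}$ is bounded and

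$$
y_k-s_k=g_{k+1}+(H_k-I)g_k=o(\|g_k\|), \tag{11}
$$

$$
\liminf_{k\to\infty}\|H_k-I\|=0,\qquad \limsup_{k\to\infty}\frac{\|(H_k-I)g_k\|}{\|g_k\|}=\frac14 . \tag{12}
$$

*Adding a rank-one matrix in two iterations.* Let $g\ne0$, $\|v\|=1$ and $\sigma\ne0$, and suppose that $H$ and $H+\sigma vv^T$ are positive definite. From the pair $(H,g)$, choose the next gradient $g'=tH^{-1}v$ with small $t>0$, and let $H'$ be the updated matrix. As $t\to0$, we have $y\to-g$, while $s=-Hg$. Hence, $H'\to H$ by (2), and $v':=H'g'/t\to v$.

The next step is $s'=-tv'$. Let $H''=H'+\sigma v'v'^T$, which is positive definite for small $t$, and choose

$$
y'=(H'')^{-1}s',\qquad g''=g'+y'.
$$

Both $s'$ and $H'y'$ are multiples of $v'$, so the DFP correction to $H'$ is a multiple of $v'v'^T$. Since $s'^Ty'>0$, the secant condition determines this multiple. The updated matrix is therefore $H''$. Moreover,

$$
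y'-s'=t(H'')^{-1}(H''-I)v',\qquad g''=\sigma(v'^Tg')(H'')^{-1}v'. \tag{13}
$$

Here, $g''\neq0$ because $v'^Tg'=g'^TH'g'/t>0$. These two iterations are called a *move*. The choice of $t$ makes each of

$$
\|g'\|/\|g\|,\qquad\|v'-v\|,\qquad\|H'-H\|,\qquad\|H''-H-\sigma vv^T\| \tag{14}
$$

as small as desired.

*Arranging the moves in cycles.* Let $e_1,e_2$ be the coordinate vectors. Starting from $(H,g)=(I,e_1)$, perform cycles numbered $m=m_0,m_0+1,\dots$, where $m_0$ is large. Cycle $m$ starts from a matrix $H$ with $\|H-I\|\le1/m$ and makes one move for each of the following rank-one matrices, in order:

1. the nonzero terms, at most two, of a spectral decomposition of $I-H$;
2. the triple $\frac1{8m}u_+u_+^T$, $\frac1{8m}u_-u_-^T$, $-\frac1{4m}e_1e_1^T$, repeated $m^3$ times, where $u_\pm=e_1\pm e_2/m$;
3. the matrix $-\frac14e_2e_2^T$.

Each triple has the sum $e_2e_2^T/(4m^3)$. If the additions were exact, the three stages would therefore end at $I$, $I+\frac14e_2e_2^T$ and $I$, respectively. Every exact partial sum has the form

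$$
A=I+\theta e_2e_2^T+O(1/m),\qquad 0\le\theta\le1/4 .
$$

It also satisfies $(A-I)v=O(1/m)$, where $v$ is the unit vector of the term just added. Indeed, $A=I+O(1/m)$ in stages 1 and 3, and $v=e_1+O(1/m)$ in stage 2.

There are at most $3m^3+3$ moves in the cycle. In each move, make the quantities (14) at most $1/\big((m+1)(3m^3+3)\big)$. The actual matrices then stay within $1/(m+1)$ of the exact partial sums. Thus, they and their inverses are positive definite and uniformly bounded, and all moves are admissible. The cycle ends with $\|H-I\|\le1/(m+1)$, as the next cycle requires.

Every move in cycle $m$ has $(H''-I)v'=O(1/m)$. Hence, by (13),

$$
y'-s'=O(\|g'\|/m),\qquad (H''-I)g''=O(\|g''\|/m).
$$

The first estimate gives (11) for the second iteration of each move. The second estimate, together with the bound on the first quantity in (14), gives (11) for the first iteration of the following move.

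Throughout cycle $m$, we have $\|H_k-I\|\le\frac14+O(1/m)$. In its last move, $H'=I+\frac14e_2e_2^T+O(1/m)$ and $g'/\|g'\|=e_2+O(1/m)$. Together with the bound at the end of each cycle, this proves (12).

*Constructing the function.* By (11) and (12), $\limsup\|g_{k+1}\|/\|g_k\|=1/4$. In particular, $\sum_{j\ge k}\|g_j\|=O(\|g_k\|)$. Define $x_k=-\sum_{j\ge k}s_j$, so that $x_{k+1}-x_k=s_k$. Since $g_k=-\sum_{j\ge k}y_j$, it follows from (11) that

$$
d_k:=g_k-x_k=o(\|g_k\|).
$$

Consequently, $d_k=o(\|x_k\|)$ and $\limsup\|x_{k+1}\|/\|x_k\|=1/4$.

Choose $K$ so that $0<\|x_{k+1}\|\le\|x_k\|/2$ for $k\ge K$. The closed balls with centers $x_k$ and radii $\|x_k\|/4$, $k\ge K$, are disjoint and accumulate only at $0$. Let $\chi$ be a smooth function that equals $1$ near $0$ and vanishes outside the ball of radius $1/4$ about $0$. Define

$$
f(x)=\frac12\|x\|^2+\sum_{k\ge K}\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)\,d_k^T(x-x_k). \tag{15}
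$$

For $i=0,1,2$, the derivatives of order $i$ of the $k$th summand are $O(\|d_k\|\|x_k\|^{1-i})=o(\|x_k\|^{2-i})$. The sum is therefore smooth away from $0$, and its derivatives of order $i$ are $o(\|x\|^{2-i})$ as $x\to0$. Thus, $f$ is twice continuously differentiable, with $\nabla f(0)=0$ and $\nabla^2f(0)=I$. By increasing $K$, we obtain $\|\nabla^2f(x)-I\|\le1/2$ for all $x$.

Since $\nabla f(x_k)=x_k+d_k=g_k$ for $k\ge K$, the DFP method started from any such pair $(x_k,H_k)$ generates the rest of the constructed sequence. By (12), the starting pair can be taken arbitrarily close to $(0,I)$. □

*Remark 5* An interpolation of the form (15) is used by Liu et al. [11] to show that the DFP method with Wolfe line searches can fail to converge globally. Their iterates accumulate on a circle. The trajectory above is different: it uses unit steps and converges to the solution.

## 5 Concluding remarks

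The local superlinear convergence of the MCQN update with the DFP method was derived from the single inequality (5), for a Hessian that is positive definite and satisfies a Lipschitz condition at the solution. The update formula enters only through the secant condition and the decomposition (7), and the completion enters only through Lemma 1(c). For this reason, the proof also covers the Broyden family with bounded parameters.

The constants $c$ and $\delta$ were not estimated, and the analysis does not address line searches or distant starting points. A Hölder condition on the Hessian at the solution is sufficient, whereas continuity alone is not. The weakest sufficient modulus of continuity has not been determined here.
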